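\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hh}{\mathbb{H}^2}
\newcommand{\nh}[1]{\|#1\|_{\mathbb{H}}}

\title{The maximum principle for tagged pedestrian motion:\\ a proof without variational equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the maximum principle of Aurell and Djehiche for a mean-field type game with fully coupled backward-forward dynamics and uncontrolled diffusion. The dynamics are Lipschitz and solvable, the costs have at most quadratic growth in the running part and an $L^2$ expansion in the boundary part, and a solution of the adjoint equations is given. Derivatives are needed only to first order and only along the candidate equilibrium. One exact formula for the cost of a deviation yields both halves of the theorem. Under monotonicity or on a short horizon, necessity follows from a Lipschitz estimate for the state and dominated convergence. Under the usual concavity and convexity conditions, sufficiency follows from a pointwise inequality. The state equation is never linearized.

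\medskip\noindent
\textbf{MSC 2020: 49K45, 49N80, 60H10, 91A15, 93E20}

\noindent
\textbf{Keywords: stochastic maximum principle; mean-field type games; backward-forward stochastic differential equations; increment formula; pedestrian dynamics}
\end{abstract}

\section{Introduction}

A \emph{tagged pedestrian} has to be at a given place at a given time, and may choose where to start. Aurell and Djehiche \cite{AD} describe a group of such pedestrians by a backward stochastic differential equation, and the crowd around them by a forward one. Together these form a mean-field backward-forward system (BFSDE), in which each group minimizes its own cost. The main theorem of \cite{AD} is a stochastic maximum principle (SMP) for this game. At a Nash equilibrium each group maximizes its Hamiltonian, and under concavity the converse holds.

The proof in \cite{AD} linearizes the state equation along a spike variation. This introduces a second fully coupled BFSDE, which has to be solved, estimated, and shown to approximate the true perturbation to higher order. The estimates, the passage to a pointwise condition and the converse are referred to \cite{Aurell,YZ}. We show that the linearized system can be left out, and that what remains is short enough to be written in full.

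\subsection{Related work}

\subsubsection{Maximum principles for backward-forward systems}

The usual route to the SMP, through variational equations and duality, is presented in \cite{YZ}. It was taken to mean-field dynamics in \cite{AnD,CD}, to fully coupled systems in \cite{SW,HJX}, and to games between mean-field backward equations in \cite{Aurell}. For mean-field backward-forward control see also \cite{HM,SZ}, and for mean-field games with such dynamics see \cite{Huang}. Well-posedness of the state equation is typically obtained on a short horizon \cite{Ant,CD} or from monotonicity \cite{HP,CDH}. Our a priori estimate uses the It\^o computations behind these uniqueness results.

\subsubsection{Increment formulas}

Writing the difference of two costs through the Hamiltonian and the adjoint process is an old idea. In deterministic control it is Rozonoer's increment method \cite{Roz}, and it underlies Mangasarian's sufficiency theorem \cite{Man}. For controlled diffusions, a representation of this kind is due to Mou and Yong \cite{MY}.

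The computation closest to ours is that of Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite[Lemma 2.3]{KSS}, made for the analysis of successive approximations; see \cite{JX} for recursive costs. They treat forward equations, and control the remainder by bounded second derivatives and a bounded adjoint process. They also select a short time interval by the pigeonhole principle \cite[Lemma 3.2]{KSS}, as we do. Recently Ma, Meng and Tang \cite{MMT} derived an SMP for forward jump diffusions, with control in all coefficients, without expanding the perturbed state. Their tool is a smooth random field. Our pointwise inequality for sufficiency is a direct form of the argument behind Arrow's condition, for which see \cite{FOS}.

\subsection{Paper contribution and outline}

The contribution is a proof of the theorem of \cite{AD}, stated below as Theorem~\ref{thm:main}. It rests on two facts.
\begin{itemize}
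\item The cost of any unilateral deviation is \emph{exactly} a difference of two first-order Taylor remainders, one of the boundary cost and one of the Hamiltonian (Lemma~\ref{lem:identity}).
\item If the dynamics are Lipschitz, and monotone or posed on a short horizon, a bounded change of control on a time interval of length $\varepsilon$ moves the state by $O(\varepsilon)$ (Lemma~\ref{lem:stab}).
\end{itemize}
Neither kind of statement is new. The simplification is that nothing more is needed for the coupled mean-field game. Spikes of length $2^{-n}T$ give state perturbations whose squares are summable. Their sum provides the majorant for one application of dominated convergence, and this replaces the variational equation together with its error analysis. The spikes are placed on the set where the maximum condition is supposed to fail, so Lebesgue points are not needed. The converse needs no derivative in the control and no generalized gradient. Laws are treated as coordinates of a Hilbert space, so the mean-field terms require no separate estimates.

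Section~\ref{sec:model} gives the model and the theorem, and compares the hypotheses with those of \cite{AD}. Two of them are worded informally there, and Section~\ref{sec:examples} shows why we read them as we do. The proofs are in Appendices~\ref{app:A}--\ref{app:C}. They use no result of \cite{AD}.

\section{The tagged pedestrian model}\label{sec:model}

The filtered space $(\Omega,\F,(\F_t),\Pp)$ satisfies the usual conditions and carries a $w$-dimensional Wiener process $B=(B^x,B^y)$. The index $x$ refers to the ordinary crowd and $y$ to the tagged group.

\subsection*{List of symbols}
\begin{itemize}
\item[] $\Pp_X$ -- the law of $X$.
\item[] $L^2$, $\|\cdot\|$ -- square-integrable $\R^d$-valued random variables, and the $L^2(\Pp)$ norm.
\item[] $[X]$ -- the random variable $X$, regarded as one point of $L^2$.
\item[] $m$ -- the measure $dt\otimes\Pp$ on the progressive subsets of $[0,T]\times\Omega$; ``a.e.'' refers to $m$.
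\item[] $\Hh$, $\nh{\cdot}$ -- the space $L^2(m)$ and its norm.
\item[] $a\cdot b$, $|a|$ -- inner product and norm of vectors, matrices or points of a Hilbert space.
\end{itemize}

\subsection{Pedestrian dynamics}

For $i\in\{x,y\}$ let $U^i$ be a nonempty subset of a Euclidean space. The set $\mathcal U^i$ of feasible controls consists of the $U^i$-valued processes in $\Hh$. We write $u=(u^x,u^y)$.

The coefficients depend on $(t,\omega)$, on $(x,y,z)\in\R^d\times\R^d\times\R^{d\times w}$, on two laws $\mu^x,\mu^y$ with finite second moments and, except for $\sigma^x$, on $u$. They are jointly measurable, and progressive in $(t,\omega)$. Following Lions (see \cite{CD}), we substitute $\mu^x=\Pp_\xi$ and $\mu^y=\Pp_\eta$ and regard them as functions of
\[
s=(x,y,z,\xi,\eta)\in\mathcal S:=\R^d\times\R^d\times\R^{d\times w}\times L^2\times L^2 .
\]
Differentiability and concavity always refer to the Hilbert space $\mathcal S$. A function that is Lipschitz in the laws for the 2-Wasserstein distance is Lipschitz in $(\xi,\eta)$. With
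\[
S_t:=(X_t,Y_t,Z_t,[X_t],[Y_t]),
\]
the state equation of \cite{AD} reads
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
dX_t&=b^x(t,S_t,u_t)\,dt+\sigma^x(t,S_t)\,dB^x_t, & X_0&=x_0,\\
dY_t&=b^y(t,S_t,u_t)\,dt+Z_t\,dB_t, & Y_T&=y_T,
\end{aligned}\right.
\end{equation}
where $x_0,y_T\in L^2$ are $\F_0$- and $\F_T$-measurable. Solutions, here and for the adjoint equations, are square-integrable It\^o processes: the initial value is in $L^2$, and the drift and diffusion are in $\Hh$. When It\^o's formula is applied to a product of two such processes, the stochastic integrals have mean zero.

We split $Z=(Z^x,Z^y)$ in the same way as $B$, and make the following assumptions.
\begin{itemize}
\item[(A1)] Uniformly in the other variables, $b^x,b^y,\sigma^x$ are $L$-Lipschitz in $s$, and $b^x,b^y$ are Lipschitz in $u$. For each feasible pair, \eqref{eq:state} has a unique solution, and the costs in \eqref{eq:cost} below are integrable.
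\item[(A2)] One of the following holds.
\begin{itemize}
\item[(i)] \emph{Monotonicity.} There is $k>0$ such that, for a.e.\ $t$, all square-integrable $\F_t$-measurable $(X,Y,Z)$, $(X',Y',Z')$ and every such control value $u$,
\[
\E\big[\Delta b^x\cdot\Delta Y+\Delta b^y\cdot\Delta X+\Delta\sigma^x\cdot\Delta Z^x\big]\le-k\|\Delta X\|^2 .
\]
Here $\Delta$ is the difference between the values at $(t,S,u)$ and $(t,S',u)$.
\item[(ii)] \emph{Small time.} $T\le T_0(L)$, with $T_0(L)>0$ given in Appendix~\ref{app:small}.
\item[(iii)] \emph{One-way coupling.} $b^x$ and $\sigma^x$ do not depend on $(y,z,\mu^y)$.
\end{itemize}
\end{itemize}

\subsection{Pedestrian preferences}

Let $V^x:=X_T$ and $V^y:=Y_0$ be the two free endpoints. Group $i$ minimizes
\begin{equation}\label{eq:cost}
J^i(u):=\E\Big[\int_0^Tf^i(t,S_t,u_t)\,dt+h^i(V^i,\Pp_{V^i})\Big].
\end{equation}
In \cite{AD}, $h^x$ also depends on $Y_T$ and its law, and $h^y$ on $X_0$ and its law. No control affects these arguments, so we absorb them in the dependence of $h^i$ on $\omega$.

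Fix a feasible pair $\hat u$. A hat denotes evaluation along $\hat u$ and its state $\hat S$. For a function $\varphi$ of the state, $\nabla_x\varphi$ is the derivative in $x$ plus the averaged derivative in $\mu^x$. In the notation of \cite{AD}, recalled in Appendix~\ref{app:B},
\[
\nabla_x\varphi:=\partial_x\varphi+\E[{}^*(\partial_{\mu^x}\varphi)],\qquad
\nabla_y\varphi:=\partial_y\varphi+\E[{}^*(\partial_{\mu^y}\varphi)].
\]
For $i\in\{x,y\}$ we assume the following.
\begin{itemize}
\item[(A3)] The functions $b^i,\sigma^x,f^i$, with $u=\hat u_t$, are differentiable in $s$ at $\hat S_t$, a.e. Moreover,
\[
|f^i(t,s,u)-f^i(t,s',u)|\le L(1+|s|+|s'|+|u|)\,|s-s'| .
\]
Either $f^i$ is continuous in $u^i$, or $U^i$ is a Borel set.
\item[(A4)] The function $h^i$ is a.s.\ differentiable at $(\hat V^i,[\hat V^i])$. The gradients $\gamma^x:=\nabla_x\hat h^x$ and $\gamma^y:=\nabla_y\hat h^y$ exist in $L^2$, and are $\F_T$- and $\F_0$-measurable, respectively. As $u$ ranges over feasible pairs,
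\[
r^i(u):=\E\big[h^i(V^i,\Pp_{V^i})-\hat h^i-\gamma^i\cdot(V^i-\hat V^i)\big]=o\big(\|V^i-\hat V^i\|\big).
\]
\end{itemize}

\begin{remark}\label{rem:hyp}
These are the hypotheses of \cite{AD}, made explicit and in places weakened. Conditions (A1) and (A2)(i)--(ii) cover the standing assumptions of its Appendix~A, where the bound on $T$ is left unspecified, and its Lipschitz condition in the controls. Appendix~\ref{app:mono} below checks this for monotonicity. Case (iii) is an addition, and we do not require $\sigma^x$ to be non-degenerate. The inequality in (A3) is weaker than the boundedness of derivatives required in \cite{AD}. Condition (A4) consists of the integrability condition of \cite{AD} and the $L^2$ Taylor expansion that its proof takes as the meaning of differentiability of $h^i$. By Remark~\ref{rem:h}, the expansion is automatic if $h^i$ satisfies an inequality like the one in (A3).
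\end{remark}

\subsubsection{Mean-field type game}

The pair $\hat u$ is a \emph{Nash equilibrium} if, for each $i$, no feasible change of $\hat u^i$ alone lowers $J^i$. The Hamiltonians are
\begin{equation}\label{eq:ham}
H^i:=b^x\cdot p^{ix}+b^y\cdot p^{iy}+\sigma^x\cdot q^{ix}-f^i,
\end{equation}
and the adjoint equations are
\begin{equation}\label{eq:adj}
\left\{
\begin{aligned}
dp^{ix}_t&=-\nabla_x\hat H^i_t\,dt+q^{ix}_t\,dB^x_t+q^{iy}_t\,dB^y_t, & p^{xx}_T&=-\gamma^x, & p^{yx}_T&=0,\\
dp^{iy}_t&=-\nabla_y\hat H^i_t\,dt-\partial_z\hat H^i_t\,dB_t, & p^{xy}_0&=0, & p^{yy}_0&=\gamma^y .
\end{aligned}\right.
\end{equation}
Given a solution, write $H^i_t(s,v)$ for the Hamiltonian at time $t$ and state $s$ when group $i$ uses $v\in U^i$, the other group uses its component of $\hat u_t$, and the adjoint variables take their values at time $t$.

\begin{theorem}[Aurell and Djehiche]\label{thm:main}
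Let $\hat u$ be a feasible pair, assume \textup{(A1), (A3), (A4)}, and let the adjoint processes be any solution of \eqref{eq:adj}.
\begin{itemize}
\item[\textup{(a)}] If \textup{(A2)} holds and $\hat u$ is a Nash equilibrium, then
\begin{equation}\label{eq:max}
H^i_t(\hat S_t,\hat u^i_t)=\max_{v\in U^i}H^i_t(\hat S_t,v)\quad\text{a.e.},\qquad i\in\{x,y\}.
\end{equation}
\item[\textup{(b)}] Suppose that, for $i\in\{x,y\}$, $H^i_t$ is a.e.\ concave on $\mathcal S\times U^i$ (so that $U^i$ is convex) and $h^i$ is a.s.\ convex on $\R^d\times L^2$. If \eqref{eq:max} holds, then $\hat u$ is a Nash equilibrium.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:C}. In part (a) the sets $U^i$ need not be convex or bounded.

\subsubsection{Optimal control of mean-field type}

Without the ordinary crowd, the tagged group minimizes $J^y$ subject to the second line of \eqref{eq:state}. Its Hamiltonian is $\mathcal H:=b^y\cdot p-f^y$.

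\begin{corollary}
Assume \textup{(A1), (A3), (A4)} for this problem, with $T$ arbitrary, and let $p$ solve
\[
dp_t=-\nabla_y\hat{\mathcal H}_t\,dt-\partial_z\hat{\mathcal H}_t\,dB_t,\qquad p_0=\gamma^y .
\]
If $\hat u^y$ is optimal, then $\hat u^y_t$ maximizes $\mathcal H_t(\hat S_t,\cdot)$ over $U^y$, a.e. The converse holds if $\mathcal H_t$ is concave in the state and control and $h^y$ is convex.
\end{corollary}

\begin{proof}
Take $U^x=\{0\}$ and let $x_0,b^x,\sigma^x,f^x,h^x$ vanish, so that (A2)(iii) holds. Apply Theorem~\ref{thm:main} with $p^{yy}=p$ and all other adjoint processes zero.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Quadratic costs}

In the bidirectional flow of \cite[Section 3.3]{AD}, the controls are unconstrained and
\[
dX_t=u^x_t\,dt+\sigma\,dB^x_t,\qquad dY_t=(u^y_t+\lambda B^y_t)\,dt+Z_t\,dB_t .
\]
The running cost of group $i$ is $\frac12\lambda^i|u^i_t|^2$, with $\lambda^i>0$, plus a multiple of $|X_t-Y_t|^2$ or of $|Y_t-\E X_t|^2$. The boundary costs are quadratic. Although the derivatives are unbounded, (A2)(iii), (A3) and (A4) hold, and so does (A1) if the filtration is generated by $\F_0$ and $B$. Part (a) therefore gives $\hat u^i=p^{ii}/\lambda^i$ at any equilibrium, on any horizon.

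\subsection{Conditions at the equilibrium alone are not enough}

The regularity hypotheses of \cite{AD} could be read as constraining the costs only at the equilibrium point. Under that reading the maximum condition can fail, so some uniformity of the kind in (A3) and (A4) is unavoidable.

Let $d=1$ and $T\le1$. Let all data of the tagged group vanish, with $U^y=\{0\}$, and take
\[
X_t=B^x_t+A_t,\qquad A_t:=\int_0^tu_s\,ds,\qquad U^x=[0,1],\qquad \hat u=0 .
\]

\emph{Running cost.} Let $h^x=0$ and $f^x=u^2(2\cdot\mathbf 1_{\{x\ne B^x_t\}}-1)$. This function has derivative zero at the point $(x,u)=(B^x_t,0)$. Since $u=0$ a.e.\ on $\{A=0\}$, we have $J^x(u)=\nh{u}^2$, and $\hat u$ is optimal. The zero processes solve \eqref{eq:adj}, but $H^x_t(\hat S_t,v)=v^2$ is not maximal at $0$.

\emph{Boundary cost.} Let $\vartheta$ be uniform on $(0,1)$, $\F_T$-measurable and independent of $\F_{T-}$. Let $f^x=0$ and $h^x=-(x-B^x_T)+\mathbf 1_{\{x-B^x_T>\vartheta\}}$. Since $A_T$ is $\F_{T-}$-measurable, $J^x(u)=-\E A_T+\Pp(\vartheta<A_T)=0$ for every $u$, and $\hat u$ is optimal. The derivative of $h^x$ at $\hat X_T$ is $-1$. Hence $p^{xx}=1$, and $H^x_t(\hat S_t,v)=v$ is not maximal at $0$.

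\section{Concluding remarks and research perspectives}

Assumption (A2) enters the proof only through the estimate \eqref{eq:stab}. Part (a) thus holds for any system that satisfies this estimate, whatever the reason for its well-posedness. As in \cite{AD}, the existence of the states, of the adjoint processes and of an equilibrium is assumed and not proved.

The argument does use that $\sigma^x$ is uncontrolled. Otherwise a spike of length $\varepsilon$ moves the state by $\sqrt\varepsilon$, and the remainders contribute to the cost at first order. Lemma~\ref{lem:identity} remains true in that case. It would be interesting to know whether it also shortens the proofs of second-order principles such as \cite{HJX}.

\appendix

\section{Stability of the mean-field BFSDE}\label{app:A}

For feasible pairs $u$ and $\hat u$, let $\Delta$ denote the difference of the corresponding quantities, and put
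\[
M:=\sup_{t\le T}\big(\|\Delta X_t\|+\|\Delta Y_t\|\big),\qquad N:=\nh{\Delta S}.
\]
Both are finite. By the definition of $S$,
\begin{equation}\label{eq:normS}
\tfrac12\E|\Delta S_t|^2=\E\big[|\Delta X_t|^2+|\Delta Y_t|^2+\tfrac12|\Delta Z_t|^2\big].
\end{equation}

\begin{lemma}\label{lem:stab}
Under \textup{(A1)} and \textup{(A2)} there is a constant $C$, independent of the controls, such that
\begin{equation}\label{eq:stab}
M+N\le C\int_0^T\|u_t-\hat u_t\|\,dt .
\end{equation}
\end{lemma}

\noindent\emph{Proof.} For $j\in\{x,y\}$ write $\Delta b^j=\beta^j+\delta^j$, where
\[
\beta^j_t:=b^j(t,S_t,u_t)-b^j(t,\hat S_t,u_t),\qquad
\delta^j_t:=b^j(t,\hat S_t,u_t)-b^j(t,\hat S_t,\hat u_t).
\]
Then $|\beta^j|$ and $|\Delta\sigma^x|$ are at most $L|\Delta S|$. Let $D:=\int_0^T(\|\delta^x_t\|+\|\delta^y_t\|)\,dt$. As the drifts are Lipschitz in $u$, it suffices to prove $M+N\le CD$.

Integrate the equation for $\Delta X$ from $0$ and the one for $\Delta Y$ from $T$. Minkowski's inequality and the It\^o isometry give
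\begin{equation}\label{eq:M}
M\le aN+D,\qquad a:=2L\sqrt T+L+1 .
\end{equation}
Next apply It\^o's formula to $e^{\lambda t}|\Delta Y_t|^2$, with $\lambda:=2L^2+2$. Since $\Delta Y_T=0$ and $2|\Delta Y||\beta^y|\le2L^2|\Delta Y|^2+\frac12|\Delta S|^2$,
\[
\E\int_0^Te^{\lambda t}\big(\lambda|\Delta Y_t|^2+|\Delta Z_t|^2\big)dt
\le\E\int_0^Te^{\lambda t}\big(2L^2|\Delta Y_t|^2+\tfrac12|\Delta S_t|^2\big)dt+2e^{\lambda T}MD .
\]
By \eqref{eq:normS} this gives $\nh{\Delta Y}^2+\frac12\nh{\Delta Z}^2\le e^{\lambda T}(\nh{\Delta X}^2+2MD)$, and hence
\begin{equation}\label{eq:N}
N^2\le4e^{\lambda T}\big(\nh{\Delta X}^2+MD\big).
\end{equation}
Combining \eqref{eq:M} and \eqref{eq:N},
\begin{equation}\label{eq:key}
M^2\le c_T\big(\nh{\Delta X}^2+MD\big)+2D^2,\qquad c_T:=8a^2e^{\lambda T}.
\end{equation}
In each case of (A2) we now bound $\nh{\Delta X}^2$ so that \eqref{eq:key} becomes $M^2\le C(MD+D^2)$. This implies $M\le CD$. Then $N\le CD$ follows from \eqref{eq:N} and $\nh{\Delta X}^2\le TM^2$.

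\subsection{Monotonicity constraint}\label{app:mono}

The product $\Delta X_t\cdot\Delta Y_t$ vanishes at $t=0$ and at $t=T$. By It\^o's formula and (A2)(i),
\[
0=\E\int_0^T\big((\beta^x+\delta^x)\cdot\Delta Y+(\beta^y+\delta^y)\cdot\Delta X+\Delta\sigma^x\cdot\Delta Z^x\big)dt
\le-k\nh{\Delta X}^2+MD .
\]
Thus $\nh{\Delta X}^2\le MD/k$.

\begin{remark}
Condition (A2)(i) contains the conditions to which \cite{AD} refers, in the form given in \cite[Theorems 2.2 and 2.3]{CDH}. There, with the laws frozen, the expression inside the expectation in (A2)(i) is at most $-k_0$ times a sum of $n$ squares. Either $n=3$ and the sum is $|\Delta x|^2+|\Delta y|^2+|\Delta z|^2$, or $\sigma^x$ is free of the laws, $n=2$ and the sum is $|\Delta x|^2+|\Delta y|^2$. The Lipschitz constant $\ell$ in the law satisfies $\ell<k_0/\sqrt n$. By Cauchy--Schwarz, unfreezing the laws adds at most $\ell\sqrt n$ times the expected sum. So (A2)(i) holds with $k=k_0-\ell\sqrt n$.

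The display in \cite[Appendix A.1]{AD} pairs $b^x$ with $x$ and $b^y$ with $y$. We take this to be a misprint, and follow the pairing of \cite{HP,CDH}.
\end{remark}

\subsection{Small time constraint}\label{app:small}

The quantity $Tc_T$ depends only on $L$ and $T$, increases with $T$, and tends to $0$ as $T\to0$. Define $T_0(L)$ by $T_0c_{T_0}=\frac12$. For $T\le T_0$ we get $c_T\nh{\Delta X}^2\le Tc_TM^2\le\frac12M^2$, which is absorbed by the left side of \eqref{eq:key}.

\subsection{One-way coupling}

Under (A2)(iii), $|\beta^x_t|$ and $|\Delta\sigma^x_t|$ are at most $L(|\Delta X_t|+\|\Delta X_t\|)$. Therefore $\|\Delta X_t\|^2\le C\int_0^t\|\Delta X_s\|^2ds+3D^2$, and Gronwall's inequality gives $\nh{\Delta X}^2\le CD^2$. This completes the proof of Lemma~\ref{lem:stab}.\qed

\section{Differentiation with respect to the laws}\label{app:B}

Let $\varphi(\omega,\cdot)$ be a real function on $\mathcal S$ that is differentiable at $\hat S_t(\omega)$, with gradient
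\[
D\varphi=(\partial_x\varphi,\partial_y\varphi,\partial_z\varphi,D_\xi\varphi,D_\eta\varphi)\in\mathcal S .
\]
For each $\omega$, the element $D_\xi\varphi(\omega)$ of $L^2$ is the Lions derivative $\partial_{\mu^x}\varphi$ evaluated along $\hat X_t$. Its average over $\omega$ is again an element of $L^2$. This average is the random variable that \cite{AD} denotes by $\E[{}^*(\partial_{\mu^x}\varphi)]$, and likewise for $\mu^y$. As is implicit in writing \eqref{eq:adj}, gradients are taken to be measurable and the averages are Bochner integrals.

The coordinates $[\Delta X_t]$ and $[\Delta Y_t]$ of $\Delta S_t$ do not depend on $\omega$. Taking the average inside the inner product therefore gives
\begin{equation}\label{eq:lift}
\E[D\varphi\cdot\Delta S_t]=\E\big[\nabla_x\varphi\cdot\Delta X_t+\nabla_y\varphi\cdot\Delta Y_t+\partial_z\varphi\cdot\Delta Z_t\big].
\end{equation}
In the same way, $\E[D\hat h^i\cdot(\Delta V^i,[\Delta V^i])]=\E[\gamma^i\cdot\Delta V^i]$.

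\section{Proof of Theorem~\ref{thm:main}}\label{app:C}

Fix $i\in\{x,y\}$ and freeze the other group's control at its value in $\hat u$. From now on $u$ and $\hat u$ denote controls of group $i$, and we drop the index $i$ from $H,J,U,V,f,h,r,\gamma$. Let $D\hat H_t$ be the gradient of $H_t(\cdot,\hat u_t)$ at $\hat S_t$.

By (A1) and (A3), for each $K>0$ there is a process $\kappa\in\Hh$ such that
\begin{equation}\label{eq:lip}
|H_t(s,v)-H_t(\hat S_t,v)|\le\big(\kappa_t+L|s-\hat S_t|\big)|s-\hat S_t|\quad\text{whenever }|v-\hat u_t|\le K .
\end{equation}
One can take $\kappa:=L(1+K+2|\hat S|+|\hat u^x|+|\hat u^y|+|p^{ix}|+|p^{iy}|+|q^{ix}|)$. In particular $|D\hat H_t|\le\kappa_t$.

\begin{lemma}\label{lem:identity}
For every feasible $u$, with state $S=\hat S+\Delta S$,
\begin{equation}\label{eq:identity}
J(u)-J(\hat u)=r(u)-\E\int_0^TR_t\,dt,\qquad
R_t:=H_t(S_t,u_t)-H_t(\hat S_t,\hat u_t)-D\hat H_t\cdot\Delta S_t .
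\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi_t:=p^{ix}_t\cdot\Delta X_t+p^{iy}_t\cdot\Delta Y_t$. Since $\Delta X_0=\Delta Y_T=0$, the boundary conditions in \eqref{eq:adj} give $\Pi_T-\Pi_0=-\gamma\cdot\Delta V$ for both values of $i$. By It\^o's formula,
\begin{align*}
-\E[\gamma\cdot\Delta V]={}&\E\int_0^T\big(p^{ix}\cdot\Delta b^x+p^{iy}\cdot\Delta b^y+q^{ix}\cdot\Delta\sigma^x\big)dt\\
&-\E\int_0^T\big(\nabla_x\hat H\cdot\Delta X+\nabla_y\hat H\cdot\Delta Y+\partial_z\hat H\cdot\Delta Z\big)dt .
\end{align*}
By \eqref{eq:ham} the first integrand is $\Delta H+\Delta f$. By \eqref{eq:lift} the second has the same mean as $D\hat H\cdot\Delta S$. Hence $\E\int_0^T\Delta f\,dt=-\E[\gamma\cdot\Delta V]-\E\int_0^TR_t\,dt$. Adding $\E[\Delta h]$ gives \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of part \textup{(a)}]
Let $v$ be a progressive $U$-valued process. We claim that
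\begin{equation}\label{eq:claim}
g_t:=H_t(\hat S_t,v_t)-H_t(\hat S_t,\hat u_t)\le0\quad\text{a.e.}
\end{equation}
If not, the set $G:=\{g\ge1/K,\ |v-\hat u|\le K\}$ has $m(G)>0$ for some $K$. Bisect $[0,T]$ repeatedly, each time keeping a half that carries at least as much of $G$ as the other. This gives nested intervals $I_n$ of length $2^{-n}T$ such that
\[
G_n:=G\cap(I_n\times\Omega)\quad\text{satisfies}\quad m(G_n)\ge2^{-n}m(G).
\]
Let $u^n$ equal $v$ on $G_n$ and $\hat u$ elsewhere. This control is feasible, and $\int_0^T\|u^n_t-\hat u_t\|\,dt\le2^{-n}KT$. By Lemma~\ref{lem:stab},
\[
\nh{\Delta S^n}+\|\Delta V^n\|\le C2^{-n}.
\]
Consequently $r(u^n)=o(2^{-n})$ by (A4). Also $\Lambda:=(\sum_n|\Delta S^n|^2)^{1/2}$ belongs to $\Hh$, and so $\Delta S^n\to0$ a.e.

For the control $u^n$, the integrand in \eqref{eq:identity} is $g\mathbf 1_{G_n}+\rho^n$, where
\[
\rho^n_t:=H_t(S^n_t,u^n_t)-H_t(\hat S_t,u^n_t)-D\hat H_t\cdot\Delta S^n_t .
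\]
Put $e^n:=|\rho^n|/|\Delta S^n|$, with $0/0:=0$. By \eqref{eq:lip}, $e^n\le2\kappa+L\Lambda$. Every $t$, with at most one exception, lies outside $I_n$ for large $n$, and then $u^n_t=\hat u_t$. Thus $e^n\to0$ a.e., by the definition of the gradient $D\hat H_t$. Dominated convergence gives $\nh{e^n}\to0$, whence
\[
\E\int_0^T|\rho^n_t|\,dt\le\nh{e^n}\,\nh{\Delta S^n}=o(2^{-n}).
\]
The Nash property and Lemma~\ref{lem:identity} now yield
\[
0\le J(u^n)-J(\hat u)\le-2^{-n}\,m(G)/K+o(2^{-n}),
\]
which is false for large $n$. This proves \eqref{eq:claim}.

If $f$ is continuous in the control, so is $H_t(\hat S_t,\cdot)$. Applying \eqref{eq:claim} to the constants in a countable dense subset of $U$ then gives \eqref{eq:max}.

Otherwise $U$ is Borel, and we use the measurable selection theorem \cite[Theorems III.22 and III.23]{CV}. It states that if $\Gamma\subset([0,T]\times\Omega)\times U$ is product measurable, then its projection on $[0,T]\times\Omega$ is measurable for the completion of $m$, and some progressive $U$-valued $v$ satisfies $(t,\omega,v_t(\omega))\in\Gamma$ a.e.\ on that projection. Take $\Gamma=\{(t,\omega,v):H_t(\hat S_t,v)>H_t(\hat S_t,\hat u_t)\}$. By \eqref{eq:claim} its projection is null, which is \eqref{eq:max}.
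\end{proof}

\begin{proof}[Proof of part \textup{(b)}]
Let $u$ be feasible. Convexity of $h$ gives $\Delta h\ge D\hat h\cdot(\Delta V,[\Delta V])$ a.s., so $r(u)\ge0$ by Appendix~\ref{app:B}.

For $\theta>0$, the point $\hat S_t$ is the convex combination of $S_t$ and $\hat S_t-\theta\Delta S_t$ with weights $\frac{\theta}{1+\theta}$ and $\frac1{1+\theta}$. By \eqref{eq:max} and then by concavity, a.e.,
\[
H_t(\hat S_t,\hat u_t)\ge H_t\Big(\hat S_t,\frac{\theta u_t+\hat u_t}{1+\theta}\Big)
\ge\frac{\theta H_t(S_t,u_t)+H_t(\hat S_t-\theta\Delta S_t,\hat u_t)}{1+\theta}.
\]
Rearranging,
\[
H_t(S_t,u_t)-H_t(\hat S_t,\hat u_t)\le\frac{H_t(\hat S_t,\hat u_t)-H_t(\hat S_t-\theta\Delta S_t,\hat u_t)}{\theta}.
\]
The right side tends to $D\hat H_t\cdot\Delta S_t$ as $\theta\downarrow0$. Hence $R\le0$ a.e., and \eqref{eq:identity} gives $J(u)\ge J(\hat u)$. This holds for both groups, so $\hat u$ is a Nash equilibrium.
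\end{proof}

\begin{remark}\label{rem:h}
The argument used for $\rho^n$ also verifies the expansion in (A4). Write $W:=(V,[V])$. Suppose that $h$ is a.s.\ differentiable at $\hat W$ and that $|h(W)-h(\hat W)|\le(\kappa+L|\Delta W|)|\Delta W|$ for a square-integrable $\kappa$. Any sequence with $\|\Delta V^n\|\to0$ has a subsequence for which $\Lambda:=(\sum_n|\Delta W^n|^2)^{1/2}$ is square integrable. Along it, the Taylor remainder of $h$ divided by $|\Delta W^n|$ tends to $0$ a.s.\ and is at most $2\kappa+L\Lambda$. Dominated convergence and Cauchy--Schwarz give $r=o(\|\Delta V^n\|)$ along the subsequence. Since the sequence was arbitrary, the expansion follows.
\end{remark}

\end{document}
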